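# No Spurious Trade-offs: The Sample Complexity of Learning the Pareto Front in Both Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective learner returns a menu of hypotheses. The menu should be *complete*: every Pareto-optimal risk vector is nearly matched by some entry. It should also be *sound*: every entry nearly matches some Pareto-optimal risk vector. Súkeník and Lampert showed that empirical risk minimization (ERM) is always complete but need not be sound. They proved soundness under a restrictive geometric assumption and asked for a necessary and sufficient one.

We give that condition, and then show that a different learner needs no geometric assumption. With $S$ objectives and uniform deviation $\gamma$, it is complete and sound to accuracy $O(S^2\gamma\log(1/\gamma))$. For two objectives the accuracy is $8\gamma$.

We also prove lower bounds for all learners. For sufficiently large pseudo-dimension $V$, the sample complexity is $\Theta(V/\epsilon^2)$ when $S=2$, and $\Theta(VS^4\log^2(1/\epsilon)/\epsilon^2)$ when $S\ge3$ and $\epsilon\le S^{-2}$. If every entry must lie within distance $\epsilon$ of the front, it is $\Theta(VS^2/\epsilon^4)$.

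## 1. Introduction

**1) Background and Motivation:** A model is often judged by several risks at once, such as its errors on different groups. Given a class $\mathcal H$ and losses $\ell_s:\mathcal H\times\mathcal Z\to[0,1]$, multi-objective learning is the problem

$$
\min_{h\in\mathcal H}F(h)=\big(F_1(h),\dots,F_S(h)\big),\qquad F_s(h)=\mathbb E\,\ell_s(h,Z). \tag{MOL}
$$

The learner sees $n$ independent copies of $Z$ and returns a menu from which a user will choose. With one objective, uniform convergence justifies ERM. With several, the situation is asymmetric.

Suppose all empirical risks are within $\gamma$ of their means. Súkeník and Lampert (2022, Theorems 4 and 5) proved that every Pareto-optimal hypothesis is matched, within $2\gamma$ in every objective, by an empirically Pareto-optimal one. They also showed that the converse can fail by a constant. The empirical menu may therefore offer trade-offs that do not exist.

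They recover the converse under *ray completeness*, which requires the front to meet every positive ray from the origin. As they note, this fails whenever one risk is bounded away from zero. They leave a necessary and sufficient condition open. Their results also raise a more basic question: can any learner guarantee both directions from uniform convergence alone, and at what cost?

**2) Overview of Our Approach:** An arbitrarily small error in one risk can decide whether a large improvement in another is free. So a learner cannot hope to identify the Pareto-optimal hypotheses.

Instead, we certify that a suitable one exists. Collect all hypotheses that might dominate the current one, and take the coordinatewise minimum of their risks. Some true Pareto point lies above this *local ideal point*, up to $\gamma$. If a weighted Chebyshev problem finds a hypothesis near the ideal point, that hypothesis is sound. Otherwise, improving a random objective removes an expected $1/S$ fraction of a certain volume, which cannot continue for long.

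Our contributions are as follows.

- We determine the worst-case soundness error of ERM under a uniform deviation bound. This gives the requested necessary and sufficient condition (Theorem 1).
- We give complete and sound learners with no assumption on the front (Theorems 2 and 3).
- We prove lower bounds for all randomized learners (Theorem 4). Soundness is free for two objectives, and has an unavoidable logarithmic cost from three onward.

| Guarantee | Regime | Sample complexity |
|---|---|---|
| Complete (known) | all $S$ | $\Theta(V/\epsilon^2)$ |
| Complete and sound | $S=2$ | $\Theta(V/\epsilon^2)$ |
| Complete and sound | $S\ge3,\ \epsilon\le S^{-2}$ | $\Theta(VS^4\log^2(1/\epsilon)/\epsilon^2)$ |
| Complete and sound | $\epsilon\ge1/S$ | $\Theta(VS^2/\epsilon^4)$ |
| Complete and strongly sound | $S\ge2$ | $\Theta(VS^2/\epsilon^4)$ |

*Table 1: Rates for $\epsilon\le1/256$ and $V\ge CS\log(1/\epsilon)$. All constants are universal.*

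Section 2 reviews earlier work. Section 3 defines the guarantees and treats ERM. Section 4 presents the learners, and Section 5 gives the sample complexity. Proofs appear in the appendices.

## 2. Related Work

**1) Generalization with Multiple Objectives:** The closest work is Súkeník and Lampert (2022), whose two excess bounds are our definitions of completeness and soundness. Cortes et al. (2020) and Wegel et al. (2025b) bound scalarized risks. Wegel et al. (2025a) estimate Pareto sets under strong convexity.

Pareto set identification in bandits (Auer et al., 2016; Kone et al., 2023) tolerates any point that cannot be improved by $\epsilon$ in *all* objectives at once. Such a point may still admit a large free improvement in one objective. This distinction also motivates minimax Pareto fairness (Martinez et al., 2020) and lexicographic fairness (Diana et al., 2021).

**2) Approximate Pareto Sets and Scalarization:** Completeness is the additive form of the approximation notion of Papadimitriou and Yannakakis (2000). Ideal points and weighted Chebyshev scalarization are classical (Miettinen, 1999). Theorem 3 uses the augmented scalarization of Steuer and Choo (1983), with a square-root trade-off familiar from Ekeland (1974).

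Our volume argument is in the spirit of the halving algorithm (Littlestone, 1988). Its potential is a hypervolume (Zitzler and Thiele, 1999) with a moving reference point. The lower bounds use the standard second-moment method for sparse mixtures (Ingster and Suslina, 2003).

## 3. Two-Sided Guarantees: Definitions and a Criterion for ERM

### 3.1 Completeness and Soundness

Throughout, $S\ge2$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate.

Let $Y$ be the closure of $F(\mathcal H)$. The *Pareto front* $\mathcal P$ consists of the points $p\in Y$ such that no $y\in Y\setminus\{p\}$ satisfies $y\le p$. Minimizing the coordinate sum over $\{y'\in Y:y'\le y\}$ shows that

$$
\text{for every }y\in Y\text{ there is }p\in\mathcal P\text{ with }p\le y. \tag{1}
$$

**Definition 1.** A menu $\widehat{\mathcal H}\subseteq\mathcal H$ is

- *$\epsilon$-complete* if for every $p\in\mathcal P$ there is $h\in\widehat{\mathcal H}$ with $F(h)\le p+\epsilon$;
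- *$\epsilon$-sound* if for every $h\in\widehat{\mathcal H}$ there is $p\in\mathcal P$ with $F(h)\le p+\epsilon$;
- *strongly $\epsilon$-sound* if for every $h\in\widehat{\mathcal H}$ there is $p\in\mathcal P$ with $\|F(h)-p\|_\infty\le\epsilon$.

In the first two notions, $\epsilon$ may also be a vector.

For example, take two hypotheses with risks $(1/2,0)$ and $(1/2,1)$, whose first losses are independent fair coins. The second hypothesis is empirically Pareto optimal with probability tending to $1/2$. No menu containing it is $\epsilon$-sound for $\epsilon<1$.

### 3.2 When Is ERM Sound?

For $y\in Y$, define the *Chebyshev gap* and the *Pareto excess*:

$$
w(y)=\max_{y'\in Y}\min_s\,(y_s-y'_s),\qquad e(y)=\inf_{p\in\mathcal P}\max_s\,(y_s-p_s).
$$

The gap vanishes exactly at the weakly Pareto-optimal points, which are those that cannot be strictly improved in every coordinate. The excess measures soundness.

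Let $\mathrm{Err}(\gamma)$ be the supremum of $e(F(\hat h))$ over all estimates $\hat F:\mathcal H\to\mathbb R^S$ with $\sup_h\|\hat F(h)-F(h)\|_\infty<\gamma$, and all $\hat h$ that are Pareto optimal for $\hat F$. This is the best guarantee for ERM that follows from a uniform deviation bound.

**Theorem 1 (Criterion for ERM).** *For every $\gamma>0$,*

$$
\mathrm{Err}(\gamma)=\sup\{e(y):y\in Y,\ w(y)<2\gamma\}.
$$

*Consequently:*

1. *$\mathrm{Err}(\gamma)\le2\gamma$ for all $\gamma>0$ if and only if $e=w$ on $Y$.*
2. *$\mathrm{Err}(\gamma)\to0$ as $\gamma\to0$ if and only if every weakly Pareto-optimal $y\in Y$ satisfies $y\le\bar p$ for some $\bar p$ in the closure of $\mathcal P$.*

Both conditions fail in the two-point example. We next remove the need for them.

## 4. Algorithm Design for Sound Pareto Learning

**Assumption 1 (Uniform deviation).** The learner knows a vector $\gamma\in(0,1]^S$ and an estimate $\hat F:\mathcal H\to[0,1]^S$ with closed range, such that $|\hat F_s(h)-F_s(h)|\le\gamma_s$ for all $h$ and $s$.

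Closedness ensures that the minima below exist. Rounding makes the range finite at an arbitrarily small additional error.

### 4.1 The Ideal-Point Algorithm

> **Algorithm 1.** Input: an integer $L\ge1$ and a hypothesis $h_0$ that is Pareto optimal for $\hat F$.
>
> For $t=0,\dots,L-1$:
>
> 1. Let $N_t=\{h\in\mathcal H:\hat F(h)\le\hat F(h_t)+2\gamma\}$.
> 2. For each $s$, choose $g_{t,s}\in\arg\min_{h\in N_t}\hat F_s(h)$ and set $z_{t,s}=\hat F_s(g_{t,s})$.
> 3. Solve the weighted Chebyshev problem
> $$\rho_t=\min_{h\in\mathcal H}\max_s\frac{\hat F_s(h)-z_{t,s}}{\gamma_s}.$$
> If $\rho_t\le4L-2t-2$, return a minimizer.
> 4. Otherwise draw $s$ uniformly from $\{1,\dots,S\}$ and set $h_{t+1}=g_{t,s}$.
>
> If the pass ends without returning, restart from $h_0$.

To form the menu, run Algorithm 1 once for each risk vector on the empirical Pareto front. A pass solves at most $L$ Chebyshev problems and $SL$ constrained single-objective problems.

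### 4.2 Theoretical Analysis

**Theorem 2 (Soundness without geometric assumptions).** *Under Assumption 1, suppose that either*

$$
L\ge S\sum_{s=1}^S\ln\Big(3+\frac1{L\gamma_s}\Big) \tag{2}
$$

*or $S=L=2$. Then each pass returns with probability greater than $1/2$. Whatever random choices produce it, the menu is $4L\gamma$-complete and $4L\gamma$-sound.*

**Remark 1.** The choice $L=\lceil S\sum_s\ln(4/\gamma_s)\rceil$ satisfies (2). Objective $s$ pays a multiple of its own deviation $\gamma_s$, as in the bound that Súkeník and Lampert obtain under ray completeness.

For strong soundness, take a common deviation $\gamma$ and replace Algorithm 1 by

$$
\hat h\in\arg\min_{h\in\mathcal H}\Big\{\max_s\big(\hat F_s(h)-\hat F_s(h_0)\big)+\alpha\sum_s\hat F_s(h)\Big\},\qquad\alpha=\sqrt{2\gamma/S}. \tag{3}
$$

**Theorem 3 (Strong soundness).** *Suppose Assumption 1 holds with a common deviation $\gamma\le1/(2S)$, and let $\epsilon=\sqrt{8S\gamma}$. The menu produced by (3) is $\epsilon$-complete and strongly $\epsilon$-sound. Moreover, for every entry $\hat h$, every $y\in Y$ with $y\le F(\hat h)$ satisfies $\|F(\hat h)-y\|_1\le\epsilon$.*

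## 5. From Uniform Deviations to Sample Complexity

Consider problems in which each loss class $\{\ell_s(h,\cdot):h\in\mathcal H\}$ has pseudo-dimension at most $V$, under the usual measurability conventions.

Let $n_{\rm sound}$ be the least sample size at which every such problem has a learner that returns an $\epsilon$-complete and $\epsilon$-sound menu with probability at least $4/5$, under every distribution. The learner may be randomized. Define $n_{\rm strong}$ in the same way with strong soundness. Put

$$
\Lambda_+=\min\Big\{\frac S\epsilon,\ S^2\ln\frac1\epsilon\Big\},\qquad
\Lambda_-=\min\Big\{\frac S\epsilon,\ S^2\ln\Big(3+\frac1{S\epsilon}\Big)\Big\}.
$$

**Theorem 4 (Sample complexity).** *There are universal constants $c,C>0$ such that the following hold for $\epsilon\le1/256$ and $V\ge CS\ln(1/\epsilon)$.*

1. *If $S=2$, then $n_{\rm sound}=\Theta(V/\epsilon^2)$.*
2. *If $S\ge3$, then $cV\Lambda_-^2/\epsilon^2\le n_{\rm sound}\le CV\Lambda_+^2/\epsilon^2$.*
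3. *For every $S\ge2$, $n_{\rm strong}=\Theta(VS^2/\epsilon^4)$. This part needs only $V\ge C\ln(S/\epsilon)$.*

*The upper bounds hold for all $V$ and any confidence $1-\delta$, with $V$ replaced by $V+\ln(S/\delta)$. The lower bounds hold for finite classes with $|\mathcal H|\le2^V$, even when all objectives but one are known exactly.*

**Remark 2.** We have $\Lambda_+=\Lambda_-$ when $\epsilon\ge1/S$, and $\Lambda_+\le2\Lambda_-$ when $\epsilon\le S^{-2}$. Between these regimes, $\Lambda_+/\Lambda_-\le2\ln S$.

The cost of strong soundness remains when only one hypothesis is requested.

**Corollary 1 (Minimax Pareto fairness).** *Under the conditions of part 3, $\Theta(VS^2/\epsilon^4)$ samples are necessary and sufficient to output one hypothesis whose largest risk is within $\epsilon$ of the minimax value and whose risk vector is within sup-norm distance $\epsilon$ of $\mathcal P$.*

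Either requirement alone needs only $O(V/\epsilon^2)$ samples when $S$ is fixed: minimize the largest empirical risk for the first, and the sum of the empirical risks for the second.

## 6. Concluding Remarks

Uniform convergence is enough to learn the Pareto front in both directions, although ERM does not achieve this. In the regimes of Table 1, the cost is now known up to universal constants.

Two quantitative questions remain. The bounds in Theorem 4(2) differ by up to a factor $O(\log^2S)$ when $S^{-2}<\epsilon<S^{-1}$. Also, the lower bounds require the stated minimum size of $V$, and we do not determine the rates for smaller classes.

## Appendix A. Proof of Theorem 1

Both $w$ and $e$ are 1-Lipschitz in the sup-norm. Since the condition $w(y)<2\gamma$ is open, the supremum in the theorem may be taken over $F(\mathcal H)$.

**Step A: The identity.** Let $\hat F$ have deviation $\gamma'<\gamma$. If $w(F(\hat h))>2\gamma'$, some hypothesis beats $\hat h$ by more than $2\gamma'$ in every true risk. It then beats $\hat h$ in every empirical risk. So every empirically Pareto-optimal $\hat h$ has $w(F(\hat h))\le2\gamma'<2\gamma$.

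Conversely, suppose $w(F(h))<2\gamma$. Choose $\gamma'<\gamma$ with $w(F(h))<2\gamma'$. Set $\hat F(h)=F(h)-\gamma'$, and $\hat F(h')=F(h')+\gamma'$ for $h'\ne h$. If $\hat F(h')\le\hat F(h)$ for some $h'\ne h$, then $w(F(h))\ge2\gamma'$, a contradiction. Hence $h$ is Pareto optimal for $\hat F$.

**Step B: The criteria.** First, $e\ge w$. Otherwise there would be $y,y'\in Y$ and $p\in\mathcal P$ with $y'_s\le y_s-w(y)<p_s$ for every $s$, contradicting $p\in\mathcal P$. By Step A, $\mathrm{Err}(\gamma)\le2\gamma$ for all $\gamma$ exactly when $e\le w$. This proves part 1.

By compactness, $\mathrm{Err}(\gamma)$ decreases to $\max\{e(y):w(y)=0\}$ as $\gamma\to0$. Also, $e(y)=0$ exactly when $y\le\bar p$ for some $\bar p$ in the compact set $\overline{\mathcal P}$. This proves part 2. ∎

## Appendix B. Proofs for Section 4

Write any $y\in Y$ as a limit of true risk vectors, and pass to a subsequence along which the estimates converge. Since the range of $\hat F$ is compact,

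$$
\text{for every }y\in Y\text{ there is }h\text{ with }y-\gamma\le\hat F(h)\le y+\gamma. \tag{4}
$$

In particular, for every $p\in\mathcal P$, some starting point $h_0$ of the menu satisfies $\hat F(h_0)\le p+\gamma$.

### B.1 Proof of Theorem 2

Suppose a pass returns $\hat h$ at time $t$. Then

$$
\hat F(\hat h)\le z_t+(4L-2t-2)\gamma. \tag{5}
$$

**Step A: Soundness.** By (1), choose $p\in\mathcal P$ with $p\le F(h_t)$. Let $h$ be given by (4) for $p$. Then

$$
\hat F(h)\le p+\gamma\le\hat F(h_t)+2\gamma,
$$

so $h\in N_t$. Therefore $z_t\le\hat F(h)\le p+\gamma$. Combining this with (5) gives $F(\hat h)\le p+4L\gamma$.

**Step B: Completeness.** We have $z_t\le\hat F(h_t)\le\hat F(h_0)+2t\gamma$. So (5) gives $\hat F(\hat h)\le\hat F(h_0)+(4L-2)\gamma$. Given $p\in\mathcal P$, use a starting point with $\hat F(h_0)\le p+\gamma$. Its output satisfies $F(\hat h)\le p+4L\gamma$.

**Step C: Termination under (2).** Define

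$$
K=\hat F(\mathcal H)+\mathbb R_+^S,\qquad b_t=\hat F(h_t)+(4L-2t)\gamma,\qquad\Omega_t=\{q\in K:q\le b_t\}.
$$

Since $h_{t+1}\in N_t$, we have $b_{t+1}\le b_t$ and $\Omega_{t+1}\subseteq\Omega_t$.

Suppose the test fails at time $t$. Then every point of $\hat F(\mathcal H)$, and hence every $q\in K$, has a coordinate $s$ with

$$
q_s>z_{t,s}+(4L-2t-2)\gamma_s.
$$

If the algorithm draws this $s$, the right-hand side equals $b_{t+1,s}$, so $q\notin\Omega_{t+1}$. Thus each point of $\Omega_t$ is removed with probability at least $1/S$.

Let $v_t=\mathrm{vol}(\Omega_t)$ if the pass reaches $h_t$, and $v_t=0$ otherwise. Fubini's theorem gives $\mathbb Ev_L\le e^{-L/S}v_0$. We have $v_0\le\prod_s(1+4L\gamma_s)$. If the pass fails, $\Omega_L$ contains the box $[\hat F(h_L),b_L]$, whose volume is $\prod_s2L\gamma_s$. By Markov's inequality and (2),

$$
\Pr(\text{the pass fails})\le e^{-L/S}\prod_s\Big(2+\frac1{2L\gamma_s}\Big)\le\prod_s\frac{2+1/(2L\gamma_s)}{3+1/(L\gamma_s)}\le\Big(\frac23\Big)^S<\frac12.
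$$

**Step D: Termination for $S=L=2$.** The two test thresholds are $6$ and $4$. Observe that

$$
z_{t,s}\ge\hat F_s(h_t)-2\gamma_s\text{ for some }s\quad\Longrightarrow\quad\rho_t\le4. \tag{6}
$$

Indeed, let $s'$ be the other coordinate. The hypothesis $g_{t,s'}$ attains $z_{t,s'}$, and $\hat F_s(g_{t,s'})\le\hat F_s(h_t)+2\gamma_s\le z_{t,s}+4\gamma_s$.

Suppose the first test fails. By symmetry, assume coordinate 1 is drawn. By (6), every $h\in N_1$ satisfies

$$
\hat F_1(h)\le z_{0,1}+2\gamma_1<\hat F_1(h_0).
$$

Since $h_0$ is empirically Pareto optimal, $\hat F_2(h)>\hat F_2(h_0)\ge\hat F_2(h_1)-2\gamma_2$. So (6) applies at $t=1$ with $s=2$, and the second test succeeds. ∎

### B.2 Proof of Theorem 3

Comparing $\hat h$ with $h_0$ in (3) gives

$$
\hat F(\hat h)\le\hat F(h_0)+\alpha S=\hat F(h_0)+\sqrt{2S\gamma}. \tag{7}
$$

As in Step B above, the menu is complete to accuracy $\sqrt{2S\gamma}+2\gamma\le\epsilon$.

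Now let $y\in Y$ satisfy $y\le F(\hat h)$, and take $h$ from (4). Then $\hat F(h)\le\hat F(\hat h)+2\gamma$. So the maximum in (3) is at most $2\gamma$ larger at $h$ than at $\hat h$. Optimality of $\hat h$ yields $\alpha\sum_s(\hat F_s(\hat h)-\hat F_s(h))\le2\gamma$. Hence

$$
\|F(\hat h)-y\|_1=\sum_s\big(F_s(\hat h)-y_s\big)\le\frac{2\gamma}\alpha+2S\gamma\le2\sqrt{2S\gamma}=\epsilon.
$$

By (1), $y$ can be chosen in $\mathcal P$, which proves strong soundness. ∎

## Appendix C. Proofs for Section 5

### C.1 Upper Bounds and the Case $S=2$

We use the following uniform convergence theorem (Li, Long, and Srinivasan, 2001). For a $[0,1]$-valued class of pseudo-dimension at most $V$, $O((V+\ln(1/\delta))/\gamma^2)$ samples make all empirical means $\gamma/2$-accurate with probability at least $1-\delta$.

A union bound over the objectives, followed by rounding, gives Assumption 1 from $O((V+\ln(S/\delta))/\gamma^2)$ samples. The upper bounds follow from three choices:

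- Theorem 2 with $S=L=2$ and $\gamma=\epsilon/8$;
- Theorem 2 with $L=\lceil S^2\ln(3+4/\epsilon)\rceil$ and $\gamma=\epsilon/(4L)$;
- Theorem 3 with $\gamma=\epsilon^2/(8S)$, noting that strong soundness implies soundness.

For Corollary 1, apply (3) with an empirical minimax hypothesis as $h_0$, and use (7).

For the lower bound in part 1, make the second objective constant. A complete and sound menu is then nonempty, and all its entries are $\epsilon$-optimal for the first objective. Agnostic learning of a class of size $2^V$ that shatters $V$ points needs $\Omega(V/\epsilon^2)$ samples (Anthony and Bartlett, 1999, Chapter 5). For large $V$, the choice of constant confidence is immaterial, by repetition and validation.

### C.2 Hiding Small Improvements

Let $W=\lfloor1/(2\epsilon)\rfloor\ge128$. Consider a finite set $\mathcal N$ of *nodes*. Each node $v$ has a level $t(v)\in\{0,\dots,L+1\}$ and a vector $u(v)\in\{0,\dots,W\}^{S-1}$. Put

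$$
\tau=\epsilon/L,\qquad N=2^{\lfloor V/2\rfloor},\qquad\mathcal H=\mathcal N\times\{1,\dots,N\}.
$$

We call $(v,i)$ a *copy* of $v$. A sample is a bit array $(Z_{v,i})$. The first loss of $(v,i)$ is $Z_{v,i}$. Its other losses are the known constants $2\epsilon u(v)$. Because the vectors are integral,

$$
2\epsilon u(v)\le2\epsilon u(v')+\epsilon\quad\Longleftrightarrow\quad u(v)\le u(v'). \tag{8}
$$

Under $P_0$, the bits are independent with means $\theta_v=\frac12+\tau t(v)\in[\frac12,\frac34]$. For $A\subseteq\mathcal N$ and indices $\mathbf i=(i_v)_{v\in A}$, the distribution $P_{A,\mathbf i}$ lowers the mean of each $Z_{v,i_v}$ by $\tau$. We call these copies *improved*.

**Lemma 1.** *Suppose there is a random pair $(A,B)$ of subsets of $\mathcal N$ with the following properties.*

1. *Every fixed menu that is $\epsilon$-complete under $P_0$ contains a copy of a node in $B$ with probability at least $1/2$.*
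2. *Under every $P_{A,\mathbf i}$, no menu containing a copy of a node in $B$ is $\epsilon$-sound.*

*If $V\ge4\log_2|\mathcal N|+20$, then $|\mathcal H|\le2^V$ and $n_{\rm sound}\ge cVL^2/\epsilon^2$. The same statement holds for strong soundness and $n_{\rm strong}$.*

*Proof.* The condition on $V$ gives $|\mathcal H|\le2^V$ and $\sqrt N\ge20|\mathcal N|$. Suppose $n\le\ln N/(12\tau^2)$.

Fix $A$, and let $Q_A$ be the mixture of $P_{A,\mathbf i}^n$ over independent uniform indices. Its likelihood ratio against $P_0^n$ is

$$
\prod_{v\in A}\frac1N\sum_{i=1}^NR_{v,i},
$$

where $R_{v,i}$ is the likelihood ratio for improving the single copy $(v,i)$. Under $P_0^n$, these ratios are independent, have mean one, and satisfy

$$
\mathbb ER_{v,i}^2=\Big(1+\frac{\tau^2}{\theta_v(1-\theta_v)}\Big)^n\le e^{6n\tau^2}\le\sqrt N.
$$

Therefore

$$
\chi^2(Q_A\,\|\,P_0^n)\le(1+N^{-1/2})^{|\mathcal N|}-1\le e^{1/20}-1<\tfrac1{16}.
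$$

So the total variation distance is at most $1/8$.

Suppose a learner succeeds with probability $4/5$ under every distribution. Run it on $P_0^n$ and draw $(A,B)$ independently. Its menu contains a copy of a node in $B$ with probability at least $2/5$. When the sample comes from $Q_A$ instead, this probability is at least $2/5-1/8>1/5$. By property 2, the learner fails with probability greater than $1/5$ under some $P_{A,\mathbf i}$, a contradiction. ∎

### C.3 Lower Bound for Strong Soundness

Start at $\lfloor1/(8\epsilon)\rfloor\mathbf 1\in\mathbb Z^{S-1}$ and descend to $0$, lowering one coordinate by one at each step. Use the visited vectors as nodes, at levels $0,\dots,L+1$. Then $L=\Theta(S/\epsilon)$ and $|\mathcal N|=L+2$.

Choose a parity uniformly at random. Let $B$ contain the levels $t\le L$ of that parity, and let $A$ contain all levels of the other parity.

Under $P_0$, level $0$ is Pareto optimal. A complete menu must therefore contain a hypothesis with first risk at most $\frac12+\epsilon$, and so with level at most $L$. This gives property 1.

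Under $P_{A,\mathbf i}$, every copy at a level $t\in B$ is dominated by the improved copy at level $t+1$. Risk vectors at all other levels are at sup-norm distance at least $2\epsilon$ from it. This gives property 2 for strong soundness.

Lemma 1 now proves the lower bound in part 3. The same argument proves it for Corollary 1. All known risks are at most $1/4$, so under $P_0$ an $\epsilon$-minimax hypothesis also has level at most $L$. ∎

### C.4 Lower Bound for Soundness

A single chain no longer suffices, because a late node nearly matches every earlier node. We need a branching structure in which every node has a successor that escapes any prescribed output.

**Lemma 2.** *Let $1\le r\le g$ and $q\ge2$ be integers, and put $R=r2^q$. There are an integer $L$ with $qrg/4\le L\le qrg$, nonempty sets $X_0,\dots,X_L\subseteq\{1,\dots,R\}^{2g}$ with $|X_0|=1$, and $X_{L+1}=\{0\}$, with the following property. Write $X=X_0\cup\dots\cup X_L$. For all $t\le L$, $x\in X_t$ and $y\in X$, some $x'\in X_{t+1}$ satisfies*

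$$
x'\le x\qquad\text{and}\qquad x'\not\ge y.
$$

*Proof.* **Step A: Construction.** Group the coordinates into $g$ pairs and start at $R\mathbf 1$. Let $D_i(x)$ be $2R$ minus the sum of the coordinates in pair $i$. Put $b=2^q-1$.

There are $r$ rounds. Round $j$ starts with $j-1$ *frozen* pairs and $g-j+1$ *active* pairs. Every active pair starts with $D_i=(j-1)b$. Its *residual* is $\sigma_i=jb-D_i$.

A move selects an active pair with $\sigma_i\ge1$ and lowers either of its coordinates by $(\sigma_i+1)/2$. A residual thus follows the sequence $2^q-1,\ 2^{q-1}-1,\dots,1,0$, which takes $q$ moves.

End round $j$ after $q(g-j+1)-1$ moves. At that point exactly one active pair has residual $1$, and the others have residual $0$. Freeze that pair.

Let $X_t$ be the set of vectors reachable in exactly $t$ moves. The total number of moves is

$$
L=\sum_{j=1}^r\big(q(g-j+1)-1\big)\in[qrg/4,\ qrg].
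$$

All coordinates remain at least $R-rb=r\ge1$.

**Step B: An invariant.** For every $y\in X$ and $j\le r$, at least $j$ pairs satisfy $D_i(y)<jb$. There are three cases.

- If $y$ is reached before round $j$, all $g$ pairs qualify.
- If it is reached during round $j$, the $j-1$ previously frozen pairs qualify, as does some pair with positive residual.
- If it is reached later, the first $j$ frozen pairs qualify.

**Step C: Escaping $y$.** For $t=L$, take $x'=0$. For $t<L$, fix a sequence of moves reaching $x$, and let $j$ be the round of the next move. Only $j-1$ pairs are frozen. By Step B, some active pair $i$ satisfies $D_i(y)<jb$.

If pair $i$ has residual $0$ at $x$, then $D_i(x)=jb>D_i(y)$. Hence $x\not\ge y$, and any legal move works.

Otherwise, consider the two moves on pair $i$. If both results were $\ge y$, each coordinate of $y$ in this pair would be at least $(\sigma_i+1)/2$ below that of $x$. This would give $D_i(y)\ge D_i(x)+\sigma_i+1>jb$, a contradiction. ∎

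A randomized learner could avoid any one prescribed $y$. We therefore use many incomparable replicas of this structure.

**Step D: Replication.** Nodes are triples $(a,t,x)$ with $x\in X_t$ and $0\le t\le L+1$. The *address* $a$ takes $R^{2g}\ge|X|$ values. Unused coordinates of $u$ are set to zero.

For $S\ge7$, take

$$
g=\Big\lfloor\frac{S-1}6\Big\rfloor,\qquad r=\min\{g,\lfloor W/4\rfloor\},\qquad q=\lfloor\log_2(W/r)\rfloor.
$$

Then $q\ge2$ and $R\le W$. For $a\in\{1,\dots,R\}^{2g}$, set $u(a,t,x)=(x,\ a,\ R\mathbf 1-a)$. If $r=g$, then $L\ge cS^2\ln(3+1/(S\epsilon))$. Otherwise $L\ge cS/\epsilon$.

For $3\le S\le6$, take $g=r=1$ and $q=\lfloor\frac13\log_2(W/2)\rfloor\ge2$. For $a\in\{1,\dots,R^2\}$, set

$$
u(a,t,x)=x+(R+1)\,(a,\ R^2-a).
$$

The entries are at most $2R^3\le W$, and $L=q-1\ge c\ln(1/\epsilon)$.

In both cases $L\ge c\Lambda_-$. Vectors with different addresses are incomparable, and vectors with the same address are ordered as their $x$-components are. Also $|\mathcal N|\le(L+2)(W+1)^{S-1}$ and $L\le WS$, so $\log|\mathcal N|=O(S\log(1/\epsilon))$.

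**Step E: The alternatives.** For each address $a$, draw $y_a$ uniformly from $X$, independently. Set

$$
A=\{(a,t,x):x\not\ge y_a\},\qquad B=\{(a,t,x):x=y_a\}.
$$

Under $P_0$, the level-$0$ node of each address is Pareto optimal. By (8) and incomparability, a hypothesis that matches it within $\epsilon$ has the same address. Its first risk forces its level to be at most $L$. A complete menu thus contains, at every address, a copy of a node with $x\in X$. It avoids $B$ with probability at most

$$
(1-1/|X|)^{R^{2g}}\le1/e<1/2.
$$

This is property 1 of Lemma 1.

For property 2, work under $P_{A,\mathbf i}$. Suppose a copy $h$ of $(a,t_0,y_a)$ satisfies $F(h)\le p+\epsilon$ for some $p\in\mathcal P$. By (8), $p$ is the risk vector of a copy of a node $(a,t,x)$ with $x\ge y_a$. Since $y_a\ne0$, we have $t\le L$. This node is not in $A$, so $p_1=\frac12+t\tau$.

Lemma 2 gives $x'\in X_{t+1}$ with $x'\le x$ and $x'\not\ge y_a$. Hence $x'\ne x$ and $(a,t+1,x')\in A$. The improved copy of this node also has first risk $\frac12+t\tau$. Its other risks are no larger than those of $p$, and one is strictly smaller. This contradicts $p\in\mathcal P$.

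Lemma 1 now gives $n_{\rm sound}\ge cV\Lambda_-^2/\epsilon^2$, which completes the proof of Theorem 4. ∎
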